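\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf Exact selection boundary for ultra-high-dimensional Gaussian functional factor regression with estimated scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional covariates are usually selected through their estimated principal component scores, and the supporting theory is confined to leading scores that can be treated as known. In this article, the exact cost of estimating the scores is determined. We consider $n$ fully observed samples of $G$ Gaussian curves, correlated through finitely many pervasive factors, whose eigenvalues follow a power law $k^{-a}$. By a margin of a power of $\log n$, both $\log G$ and the orders of the relevant scores are assumed to be below $n$, and the number of relevant scores per curve to be below $\log G$. An explicit information $I$ is attached to each such effect. One polynomial-time procedure, with no truncation or tuning, recovers all active covariates when each has $I\ge(1+\delta)\log G$. When $I\le(1-\delta)\log G$, no procedure succeeds uniformly over the eigenfunctions and loadings, even if the eigenvalues and coefficients are known. For an effect carried by the $k$-th score, the boundary for its squared correlation with the factor-adjusted response is
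\[
\frac{2\log G}{n}+\frac{2\pi k}{an}\sqrt{\frac{2\log G}{n}} .
\]
\end{abstract}

\section{Introduction}

Studies in neuroimaging, economics and other fields now record a large number of curves on each subject, and ask which of them affect a scalar response. The standard approach is to expand each curve in its estimated eigenfunctions, regress the response on the resulting scores, and penalize the coefficients \citep{kong}. For strongly correlated curves, \citet{ma} first remove common factors, in the spirit of \citet{fkw}, and then penalize the scores one by one. Their sign consistency theorem is proved for the true scores. The passage to estimated scores assumes a fixed number of curves and a truncation level $m$ with $m^{2a+2}+m^{a+4}=o(n)$, where the $k$-th eigenvalue is of order $k^{-a}$.

Several neighbouring questions are well understood. Sufficient conditions for selection consistency in ultra-high dimensions are given by \citet{guo}, under a functional irrepresentable condition. For a single curve, minimax rates are available for estimation \citep{hh} and testing \citep{hmv}, and \citet{silin} bound the risk of thresholding the estimated scores. Exact selection boundaries are known in sequence models, where the basis is given \citep{is14,bnst}. To our knowledge, no exact boundary has been published for a basis learned from the same data.

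Two issues therefore remain. One is how strong an effect must be for its curve to be selected from estimated scores. The other is what happens when the scores cannot be estimated. The optimal squared error for the $k$-th eigenfunction is of order $k^2/n$ \citep{wahl,yy}, so any argument that substitutes true scores for estimated ones stops at $k\asymp\sqrt n$. Yet a response may well depend on components of small variance \citep{jolliffe}.

We settle both issues for fully observed Gaussian curves with power-law eigenvalues, pervasive factors and independent idiosyncratic parts. The results require $\log G$ to lie between a power of $\log n$ and $n$ over a power of $\log n$. Up to such powers, they cover effects involving at most $\log G$ scores per curve, of any orders below $n$. The contributions are two-fold.
\begin{itemize}
\item We identify the information $I$ that an individual effect retains when the eigenfunctions are unknown, and prove that $I=\log G$ is the exact selection boundary. For $r$ relevant scores among the first $m$, with $rm=o(n)$, this gives a closed-form minimax threshold. Estimating the scores is then asymptotically free if and only if $rm^2=o(n\log G)$.
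\item We propose a functional factor-adjusted segmentation selector (fFASS), which attains the boundary for all these effects at once. It runs in polynomial time and is given no truncation level, sparsity, decay exponent, noise level or number of factors. No eigengap is assumed.
\end{itemize}

The information is built from a Cauchy profile of eigenvector overlaps. For deformed Wigner matrices this profile is due to \citet{abb} and \citet{benigni}, and its global counterpart for covariance matrices to \citet{lp}. The version needed here is proved by the local law method of, for example, \citet{ky}. Our lower bound uses a Haar prior on the eigenfunctions, related to the invariance arguments of \citet{wahl}, and mixture calculations in the tradition of \citet{is03}. Its main new step shows that, once the curves are observed, the signal is almost uniformly oriented within small blocks of estimated scores.

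Section \ref{sec:str} introduces the model and the information. Section \ref{sec:sel} presents the fFASS and the boundary, and Section \ref{sec:con} concludes. All proofs are in the Supplementary Material.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, and $\KL$ is the Kullback--Leibler divergence. Put $L=\log G$ and $\Phi(u)=u-\log(1+u)$ for $u\ge0$. The constants $c,C>0$ depend only on those in the assumptions, and all $o(\cdot)$ terms are deterministic and uniform. An event is \emph{overwhelming} if it has probability at least $1-Ce^{-c\log^2n}$. We use the scales
\[
b=\log^8n,\qquad d=\log^9n,\qquad \ell=\log^{50}n,\qquad \bar m=\lfloor n/\ell\rfloor ,
\]
whose exponents have not been optimized.

\section{A spreading structure for estimated functional scores}\label{sec:str}
\subsection{Correlated functional covariates and their scores}

Suppose that $n$ independent copies of $(Y,X^{(1)},\ldots,X^{(G)})$ are observed, where
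\begin{equation}\label{eq:model}
Y=\sum_{g=1}^G\int_{\mathcal T}\beta^{(g)}(t)X^{(g)}(t)\,dt+\epsilon,\qquad X^{(g)}=B^{(g)}\bm f+U^{(g)},
\end{equation}
and $B^{(g)}:\mathbb R^K\to L^2(\mathcal T)$ is a loading operator. The aim is to recover $S=\{g:\beta^{(g)}\ne0\}$. Write $\sigma^2=\Var(Y\mid\bm f)>0$. Let $\lambda_1^{(g)}\ge\lambda_2^{(g)}\ge\cdots$ be the eigenvalues of the covariance of $X^{(g)}$, and let $\xi_k^{(g)}$ be its scores, scaled to unit variance.

\begin{assumption}\label{a1}
(Factor structure). The variables $\bm f,U^{(1)},\ldots,U^{(G)},\epsilon$ are independent, centered and Gaussian, and $\bm f\sim N(\bm 0,\bm I_K)$ with $K$ fixed. For a constant $C_0$, $\mathbb E\|X^{(g)}\|^2\le C_0$, $\Var(Y)\le C_0\sigma^2$, and the smallest eigenvalue of $\bar{\bm B}=G^{-1}\sum_gB^{(g)*}B^{(g)}$ is at least $1/C_0$.
\end{assumption}

\begin{assumption}\label{a2}
(Eigenvalues). For a fixed $a>1$ and some $c_g\in[1/C_0,C_0]$, $|(\lambda_k^{(g)}/c_g)^{-1/a}-k|\le C_0$ for all $k$.
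\end{assumption}

\begin{assumption}\label{a3}
(Dimension). $\ell^{10}\le\log G\le n/\ell$.
\end{assumption}

Assumption \ref{a2} holds with $a=2$ for Brownian motion and the Brownian bridge, and it allows repeated eigenvalues. By interlacing, it survives the addition of $K$ factors, with a larger constant. Assumption \ref{a3} includes $\log G\asymp n^\gamma$ for every $\gamma\in(0,1)$.

The effect of the $g$-th covariate is measured by the sequence $\bm\rho^{(g)}$ with entries
\[
\rho_k^{(g)}=\operatorname{Corr}\{Y-\mathbb E(Y\mid\bm f),\ \xi_k^{(g)}\}.
\]
It vanishes for $g\notin S$. If $\int\beta^{(g)}X^{(g)}=\sum_k\theta_k\xi_k^{(g)}$ and $\bm b_k=\operatorname{Cov}(\bm f,\xi_k^{(g)})$, then $\sigma\rho_k^{(g)}=\theta_k-\bm b_k^\top\sum_l\theta_l\bm b_l$. Thus $\bm\rho^{(g)}$ is the sequence of standardized regression coefficients after factor adjustment.

Let $r(\bm\rho)$ be the least number of intervals of the form $[k,k+k^2/n]$, $k\in\mathbb N$, that cover the support of $\bm\rho$. A nonzero sequence is called \emph{admissible} if
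\[
\rho_k=0\ \text{ for }k>\bar m,\qquad\text{and}\qquad r(\bm\rho)\le\log G/\ell^{10}.
\]
The second requirement holds if $\bm\rho$ has at most $\log G/\ell^{10}$ nonzero entries. Moreover, $4\sqrt n$ such intervals cover $\{1,\ldots,n\}$. Hence no sparsity is required once $\log G\ge4\ell^{10}\sqrt n$.

\subsection{The information of a functional effect}

For $x>0$, put
\[
\Gamma_x=\frac{\pi x}{an},\qquad w_x=\frac{\pi x^2}{a^2n}.
\]
We spread the signal $n\rho_k^2$ of the $k$-th score by a Cauchy density with center $k$ and width $w_k$, and define
\begin{equation}\label{eq:I}
v_k(x)=\frac{n\rho_k^2\,w_k}{\pi\{(x-k)^2+w_k^2\}},\qquad v=\sum_kv_k,\qquad I(\bm\rho)=\frac12\int_{\mathbb R}\Phi\{v(x)\}\,dx .
\end{equation}
Let $I_k=\frac12\int\Phi(v_k)$ be the information of the $k$-th score alone.

\begin{lemma}\label{l:I}
For every finitely supported $\bm\rho$, the following hold.
\begin{itemize}
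\item[(i)] $I_k=\frac n2\{(\rho_k^2+\Gamma_k^2)^{1/2}-\Gamma_k\}^2$.
\item[(ii)] $\sum_kI_k\le I(\bm\rho)\le\sum_kI_k+\frac12\sum_{k<l}\int v_kv_l$, and $I(\bm\rho)\le n\|\bm\rho\|^2/2$.
\item[(iii)] If $\bigcup_{k\in\mathcal K}[k-w_k,k+w_k]$ has length $V$, then $n\sum_{k\in\mathcal K}\rho_k^2\le C\{I(\bm\rho)+\sqrt{VI(\bm\rho)}\}$.
\end{itemize}
\end{lemma}

\begin{remark}
With known eigenfunctions and coefficients, a small effect has Kullback--Leibler information $n\|\bm\rho\|^2/2=\frac12\int v$ to first order. The results below show that the loss from not knowing the eigenfunctions is $\frac12\int\log(1+v)$.
\end{remark}

\begin{example}
Suppose that only $\rho_k$ is nonzero, in analogy with the weak single signal coefficients of \citet{ma}. By Lemma \ref{l:I}(i), $I(\bm\rho)=\log G$ exactly when
\begin{equation}\label{eq:single}
\rho_k^2=\frac{2\log G}{n}+\frac{2\pi k}{an}\sqrt{\frac{2\log G}{n}} .
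\end{equation}
Scores whose orders differ by $o(w_k)$ act as one score, since merging them changes $v$ by a factor $1+o(1)$. Distant scores do not. The information therefore depends on the positions of the coefficients as well as on their sizes.
\end{example}

\subsection{Properties of the estimated scores}

Fix a curve, drop its superscript and rescale it so that $c_g=1$. Let $\bm z_k\sim N(\bm 0,\bm I_n)$ collect the $k$-th scores of the $n$ subjects, and put
\begin{equation}\label{eq:M}
\bm M=\frac1n\sum_{k\le p}\lambda_k\bm z_k\bm z_k^\top=\sum_{j=1}^n\nu_j\bm u_j\bm u_j^\top,\qquad \nu_1\ge\cdots\ge\nu_n .
\end{equation}
For $p=\infty$, this is the Gram matrix with entries $n^{-1}\int X_iX_{i'}$, and $\sqrt n\,\bm u_j$ is the vector of standardized $j$-th estimated scores. The case $p=n-1$ is needed for the lower bound. The signal and its coordinates are
\[
\bm s=\sum_k\rho_k\bm z_k,\qquad \mu_j=\bm u_j^\top\bm s,\qquad \varsigma(D)=\frac1{|D|}\sum_{j\in D}\mu_j^2 .
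\]
Finally, let $\mathcal B(x)=\{j:x\le\nu_j^{-1/a}<x+d\}$ and $\bar x=x-w_x\cot(\pi/a)$.

\begin{lemma}\label{l:cauchy}
Let Assumption \ref{a2} hold, let $p\in\{n-1,\infty\}$, and let $\rho_k=0$ for $k>\bar m$. On an overwhelming event, for all $x\in[\ell\sqrt n/2,\,10\bar m]$,
\[
|\mathcal B(x)|=\{1+o(1)\}d,\qquad \varsigma\{\mathcal B(x)\}=\{1+o(1)\}v(\bar x)+O(\|\bm\rho\|^2\log^2n).
\]
\end{lemma}

\begin{remark}
Consider a single score of order $k\ge\sqrt{n\log G}$ at the level \eqref{eq:single}. Then $v$ is bounded, so every estimated score in these blocks has $\mu_j^2=O(d)$. This is far below the level $2\log G$ needed by a test of one coordinate. The total signal is also $o(\sqrt{k\log G})$, which is below the level needed by a chi-square test on $k$ coordinates. This suggests forming groups of intermediate size from the data.
\end{remark}

\section{The functional factor-adjusted segmentation selector}\label{sec:sel}
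\subsection{The selection procedure}

Let $\bm M^{(g)}$ be the Gram matrix of the $g$-th covariate and $\bm y$ the response vector. Let $\widehat{\bm P}$ project onto the eigenvectors of $G^{-1}\sum_g\bm M^{(g)}$ whose eigenvalues exceed $n^{-1/2}$. The factor-adjusted response and its coordinates on the estimated scores are
\[
\widehat{\bm e}=\sqrt n\,\frac{(\bm I_n-\widehat{\bm P})\bm y}{\|(\bm I_n-\widehat{\bm P})\bm y\|},\qquad t_j^{(g)}=\bm u_j^{(g)\top}\widehat{\bm e},\quad j=1,\ldots,n.
\]
For $\bm t\in\mathbb R^n$, define
\begin{equation}\label{eq:T}
T(\bm t)=\max_{\mathcal P}\ \frac12\sum_{D\in\mathcal P}|D|\,\Phi\Big\{\Big(\frac{\|\bm t_D\|^2}{|D|}-1\Big)_+\Big\},
\end{equation}
where $\mathcal P$ ranges over partitions of $\{1,\ldots,n\}$ into at most $N_0=\lfloor\log G/\log^2n\rfloor$ intervals. This is the log likelihood ratio for a piecewise constant inflation of variance. The fFASS selects
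\[
\widehat S=\big\{g:\ T(\bm t^{(g)})>\{1+(\log n)^{-1/2}\}\log G\big\}.
\]
The maximum in \eqref{eq:T} is found by dynamic programming \citep{bellman}. Given the Gram matrices, the whole procedure takes $O(Gn^3)$ operations.

\subsection{Theoretical justifications for the selection boundary}

\begin{theorem}\label{t:up}
Let Assumptions \ref{a1}--\ref{a3} hold. Then $\mathbb P(\widehat S\subseteq S)\to1$. Suppose in addition that, for a fixed $\delta>0$ and every $g\in S$, there is an admissible $\bm\rho$, depending on $g$, with
\[
I(\bm\rho)\ge(1+\delta)\log G\qquad\text{and}\qquad n\|\bm\rho^{(g)}-\bm\rho\|^2=o\{I(\bm\rho)\}.
\]
Then $\mathbb P(\widehat S=S)\to1$.
\end{theorem}

\begin{theorem}\label{t:low}
Let Assumption \ref{a3} hold, and fix $\delta>0$ and any sequence $(\lambda_k)$ as in Assumption \ref{a2}. Let $\bm\rho$ be admissible with $I(\bm\rho)\le(1-\delta)\log G$. Let $\mathcal M$ be the class of models satisfying Assumption \ref{a1}, for a sufficiently large $C_0$, in which all curves have eigenvalues $(\lambda_k)$ and exactly one is active, with $\bm\rho^{(g)}=\bm\rho$. Then
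\[
\inf_{\widetilde S}\ \sup_{\mathbb P\in\mathcal M}\ \mathbb P(\widetilde S\ne S)\to1,
\]
where the infimum is over all selectors, including those that know $(\lambda_k)$ and $\bm\rho$.
\end{theorem}

The two theorems match for each admissible effect separately, and not only for the least favourable member of a class. In particular, the fFASS loses nothing to first order by not knowing the eigenvalues or the positions, sizes and signs of the coefficients. The remainder in Theorem \ref{t:up} accommodates coefficients that decay without vanishing.

\subsection{Truncation analysis and the cost of estimated scores}

Now suppose that each active $\bm\rho^{(g)}$ has at most $r$ nonzero entries, all among the first $m$. Define
\begin{equation}\label{eq:tau}
\tau^2=\frac{2\log G}{n}+\frac{2\pi m}{an}\sqrt{\frac{2r\log G}{n}} .
\end{equation}

\begin{corollary}\label{c:sparse}
Let Assumptions \ref{a1}--\ref{a3} hold, with $m\le\bar m$, $r\le\log G/\ell^{10}$ and $rm=o(n)$. Fix $\delta\in(0,1)$. If $\|\bm\rho^{(g)}\|^2\ge(1+\delta)\tau^2$ for all $g\in S$, then $\mathbb P(\widehat S=S)\to1$. If $1+\delta$ is replaced by $1-\delta$ and $C_0$ is sufficiently large, the worst-case error probability of every selector tends to one.
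\end{corollary}

The first term of \eqref{eq:tau} is the familiar threshold for a known basis. The second is negligible exactly when $rm^2=o(n\log G)$. For bounded $r$, the familiar threshold therefore persists beyond order $\sqrt n$, although those eigenfunctions cannot be estimated. Past order $\sqrt{n\log G}$ selection remains possible, at a cost that grows linearly in the order.

\section{Conclusion}\label{sec:con}

In this article, the selection of Gaussian functional covariates from estimated scores is shown to be governed by the information \eqref{eq:I}. Under Assumptions \ref{a1}--\ref{a3}, an admissible effect can be selected when its information exceeds $\log G$ by a fixed factor, and cannot when it falls short by one. A segmentation statistic attains this boundary without truncating the curves.

The results are asymptotic, and no numerical study is reported. They do not cover polynomially many curves, noisy discrete observations, or idiosyncratic parts that are correlated across curves. Gaussianity is essential to our lower bound, since other distributions may reveal the eigenfunctions through higher moments.

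\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Auxiliary Results}

Three standard facts are used repeatedly.
\begin{itemize}
\item[(F1)] $\Phi$ is convex and increasing, $\Phi(u)\asymp\min(u,u^2)$, and $\Phi(u)/u^2$ decreases. Hence $\Phi(Au)\le A^2\Phi(u)$ for $A\ge1$, and $\sqrt\Phi$ is subadditive. So $\{\int\Phi(v)\}^{1/2}$ obeys the triangle inequality for nonnegative $v$, as does the analogous sum.
\item[(F2)] (Hanson--Wright; \citealp{rv}.) If $\bm\xi$ has independent standard Gaussian or Rademacher entries, then $|\bm\xi^\top\bm A\bm\xi-\tr\bm A|\le\|\bm A\|_F\log n+\|\bm A\|\log^2n$ on an overwhelming event.
\item[(F3)] (Continuity of the Herglotz representation.) If positive measures $\alpha_n$ on $\mathbb R$ satisfy $\int\im(y-z)^{-1}d\alpha_n(y)\to\pi$ whenever $\im z>0$, then $\alpha_n$ converges vaguely to Lebesgue measure.
\end{itemize}
Independent sign changes of the $\bm z_k$ preserve both their law and $\bm M$. By (F2), for any symmetric matrix $\bm A$ that is a function of $\bm M$, overwhelmingly
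\begin{equation}\label{eq:sign}
\Big|\bm s^\top\bm A\bm s-\sum_k\rho_k^2\bm z_k^\top\bm A\bm z_k\Big|\le2\log^2n\,\Big(\sum_{k\ne l}\rho_k^2\rho_l^2|\bm z_k^\top\bm A\bm z_l|^2\Big)^{1/2}.
\end{equation}
For an orthogonal projection $\bm A$, this implies
\begin{equation}\label{eq:proj}
\|\bm A\bm s\|^2\le3\log^2n\sum_k\rho_k^2\|\bm A\bm z_k\|^2 .
\end{equation}

\noindent\textbf{Proof of Lemma \ref{l:I}:} Put $A_k=n\rho_k^2$. The identity $\int\log\{(x^2+\alpha^2)/(x^2+w^2)\}dx=2\pi(\alpha-w)$ gives
\begin{equation}\label{eq:log}
\int\log(1+v_k)=2\pi\{(w_k^2+A_kw_k/\pi)^{1/2}-w_k\}\le2\sqrt{\pi A_kw_k}.
\end{equation}
Since $\int v_k=A_k$ and $\pi w_k=n\Gamma_k^2$, (i) follows. Part (ii) follows from $\Phi(u)\le u$ and $0\le\Phi(u+u')-\Phi(u)-\Phi(u')\le uu'$. The set in (iii) carries at least half of each $v_k$, $k\in\mathcal K$. Jensen's inequality then gives $2I\ge V\Phi\{\sum_{\mathcal K}A_k/(2V)\}$, and (F1) gives (iii). \hfill$\square$

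\medskip
For $\im\zeta>0$, put $\bm R=(\bm M-\zeta)^{-1}$ and
\[
\omega=-\frac n{\tr\bm R},\qquad h=\tr(\bm M\bm R),\qquad \mathcal N=\sum_j\frac{(\im\zeta)^2}{|\nu_j-\zeta|^2},\qquad R_{kl}=\frac{\bm z_k^\top\bm R\bm z_l}n .
\]
The Cauchy--Schwarz inequality gives $\im\omega\ge\im\zeta$. Therefore
\begin{equation}\label{eq:id}
\zeta=\omega\Big(1-\frac hn\Big),\qquad \mathcal N=\frac{n\im\zeta\,\im\omega}{|\omega|^2}\le n\Big(\frac{\im\omega}{|\omega|}\Big)^2 .
\end{equation}

\begin{lemma}\label{l:res}
Let Assumption \ref{a2} hold and $p\in\{n-1,\infty\}$. On an overwhelming event, the following hold.
\begin{itemize}
\item[(a)] Let $\zeta=x^{-a}(1+\ii\eta)$ with $\lambda_1^{-1/a}\le x\le11\bar m$, $0<\eta\le1/\log n$ and $n\eta(\eta+\Gamma_x)\ge2b$. Then
\begin{align}
x^a\omega&=1+\Gamma_x\cot(\pi/a)+\ii(\eta+\Gamma_x)+o(\eta+\Gamma_x),\label{eq:om}\\
h&=(\pi x/a)\{\cot(\pi/a)+\ii+o(1)\}+O\{1/(\eta+\Gamma_x)\},\label{eq:h}
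\end{align}
and, for $k,l\le\bar m$,
\begin{equation}\label{eq:entry}
\Big|R_{kl}-\frac{1\{k=l\}}{\lambda_k-\omega}\Big|\le\frac C{\log^3n}\,\frac{\im\omega}{|\lambda_k-\omega||\lambda_l-\omega|}.
\end{equation}
\item[(b)] $(\bm u_j^\top\bm z_k)^2\le Cb$ whenever $k\le\bar m$ and $\nu_j/\lambda_k\notin[1/2,2]$.
\item[(c)] $\|\bm z_k\|^2=n+O(\sqrt n\log n)$ for $k\le\bar m$. For $1\le x\le n$, at most $Cx$ of the $\nu_j$ exceed $x^{-a}$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:res}:} Let $P=\min\{p,\lceil n^{(a+3)/(a-1)}\rceil\}$ and $\mathcal D=\{\zeta:|\zeta|\le2n,\ \im\zeta\ge n^{-a-2}\}$. By (F2), overwhelmingly $\|\bm z_k\|^2=n+O(\sqrt n\log n)$ for all $k\le P$, and the terms $k>P$ of \eqref{eq:M} have total trace $O(n^{-a-3})$. Then $\|\bm M\|\le C$. The terms $k\le x$ have rank at most $x$ and the others have trace $O(x^{1-a})$, which proves (c).

\emph{Step 1: resolvent entries.} For $k<l\le P$, let $\bm R'$ and $\mathcal N'$ be defined with the terms $k,l$ removed from $\bm M$. Apply (F2) to $\bm z\in\{\bm z_k,\bm z_l,(\bm z_k\pm\bm z_l)/\sqrt2\}$ on a net of $\mathcal D$ of polynomial size. All functions involved are $n^C$-Lipschitz on $\mathcal D$. So overwhelmingly, for all $k,l$ and $\zeta\in\mathcal D$,
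\[
\im\zeta\,|\bm z^\top\bm R'\bm z-\tr\bm R'|\le C(\sqrt{\mathcal N'}\log n+\log^2n).
\]
By interlacing, $\im\zeta\,|\tr\bm R'-\tr\bm R|\le C$. Suppose that $\mathcal N\ge b$, and put $\bm Z=(\bm z_k,\bm z_l)$. Polarization gives
\[
n^{-1}\bm Z^\top\bm R'\bm Z=-\omega^{-1}\bm I_2+O\{\im(-\omega^{-1})\log^{-3}n\}.
\]
The inverse of this matrix is $-\omega\bm I_2+O(\im\omega\log^{-3}n)$. By the Woodbury formula,
\[
n^{-1}\bm Z^\top\bm R\bm Z=\{\operatorname{diag}(\lambda_k-\omega,\lambda_l-\omega)+O(\im\omega\log^{-3}n)\}^{-1}.
\]
As $|\lambda_k-\omega|\ge\im\omega$, a Neumann expansion yields \eqref{eq:entry} for all $k,l\le P$ and all $\zeta\in\mathcal D$ with $\mathcal N\ge b$.

\emph{Step 2: the trace.} Put $H=\sum_{k\le P}\lambda_k/(\lambda_k-\omega)$. Since $h=\sum_k\lambda_kR_{kk}$, Step 1 gives $h=H+O(\im H\log^{-3}n)+O(1)$. By Assumption \ref{a2}, $\#\{k:\lambda_k>y\}=y^{-1/a}+O(1)$ for all $y>0$. A beta integral then gives
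\[
\sum_{k\ge1}\frac{\lambda_k}{\lambda_k-\omega}=\int_0^\infty\frac{-\omega\,\#\{k:\lambda_k>y\}}{(y-\omega)^2}\,dy=\frac\pi a\Big(\cot\frac\pi a+\ii\Big)\omega^{-1/a}+O\Big(\frac{|\omega|}{\im\omega}\Big).
\]
If $|\omega|\ge(11\bar m)^{-a}/2$, the terms $k>P$ contribute $O(n^{1-a}/|\omega|)=o(|\omega|^{-1/a})$. Hence, whenever $\zeta\in\mathcal D$, $\mathcal N\ge b$ and $|\omega|\ge(11\bar m)^{-a}/2$,
\begin{equation}\label{eq:star}
h=\frac\pi a\Big\{\cot\frac\pi a+\ii+o(1)\Big\}\omega^{-1/a}+O\Big(\frac{|\omega|}{\im\omega}\Big).
\end{equation}
By \eqref{eq:id}, the last term is $O\{n\im\omega/(b|\omega|)\}$. In particular, $h=o(n)$ and $\zeta=\omega\{1+o(1)\}$.

\emph{Step 3: proof of (a).} Fix $\operatorname{Re}\zeta=x^{-a}$. At $\im\zeta=n$ we have $\omega/\zeta=1+o(1)$ and $\mathcal N\ge n/2$. Decrease $\im\zeta$. By continuity and Step 2, $\omega/\zeta=1+o(1)$ persists while $\zeta\in\mathcal D$ and $\mathcal N\ge b$. Along this path \eqref{eq:id} gives $\mathcal N\ge n(\im\zeta/|\zeta|)^2/4$, so the path reaches $\eta=1/\log n$. From there on, \eqref{eq:id} and \eqref{eq:star} give
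\[
x^a\omega=1+\ii\eta+\Gamma_x\{\cot(\pi/a)+\ii\}+o(\Gamma_x+x^a\im\omega).
\]
Taking imaginary parts yields \eqref{eq:om}, then \eqref{eq:h}, and also $\mathcal N=\{1+o(1)\}n\eta(\eta+\Gamma_x)$. Thus $\mathcal N$ cannot fall to $b$ within the range stated in (a).

\emph{Step 4: proof of (b).} Take $\zeta=\nu_j+\ii y$, with $y\ge n^{-a-2}$ minimal subject to $\mathcal N\ge b$. By Step 1,
\[
(\bm u_j^\top\bm z_k)^2\le ny\im R_{kk}\le\frac{2ny\im\omega}{|\lambda_k-\omega|^2}=\frac{2\mathcal N|\omega|^2}{|\lambda_k-\omega|^2}.
\]
If $|\lambda_k-\omega|\le\lambda_k/4$, Step 2 would give $\zeta=\omega\{1+o(1)\}$, contrary to the assumption on $\nu_j$. So $|\lambda_k-\omega|>\lambda_k/4$, and $|\omega|\le5|\lambda_k-\omega|$. If $y>n^{-a-2}$, then $\mathcal N=b$ and the last expression is at most $50b$. Otherwise the preceding one is at most $40ny/\lambda_k\le1$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{l:cauchy}:} We may assume $\bm\rho\ne\bm0$. By \eqref{eq:sign} and \eqref{eq:entry}, overwhelmingly
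\begin{equation}\label{eq:iso}
\im(\bm s^\top\bm R\bm s)=\{1+o(1)\}\,n\sum_k\rho_k^2\im\frac1{\lambda_k-\omega}
\end{equation}
on a fine net, of polynomial size, of the region in Lemma \ref{l:res}(a). Both sides are positive harmonic functions of $\zeta$, so Harnack's inequality extends \eqref{eq:iso} to the whole region.

Take any sequence of points $x$ in the stated range, and any outcomes in these events. Write $\nu_j=x^{-a}(1+ady_j/x)$. For a fixed $z$ with $\im z>0$, take $\zeta=x^{-a}(1+adz/x)$. Lemma \ref{l:res}(a) applies because $d/b\to\infty$, and $d/x=o(\Gamma_x)$ because $w_x\ge c\ell^2$. Equations \eqref{eq:om}, \eqref{eq:h} and \eqref{eq:iso} become
\[
\frac1d\sum_jx^a\nu_j\im\frac1{y_j-z}\to\pi,\qquad \frac1{d\,\widetilde v}\sum_j\mu_j^2\im\frac1{y_j-z}\to\pi,
\]
where
\[
\widetilde v=\sum_k\frac{\rho_k^2}{\{\lambda_kx^a-1-\Gamma_x\cot(\pi/a)\}^2+\Gamma_x^2}.
\]
The block $\mathcal B(x)$ corresponds to $-1+o(1)<y_j\le0$. By (F3), $|\mathcal B(x)|/d\to1$ and $\varsigma\{\mathcal B(x)\}/\widetilde v\to1$. The convergence is uniform because the sequence was arbitrary.

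If $|k/x-1|\le1/\log n$, then $\lambda_kx^a-1=\{1+o(1)\}(a/x)\{x-k+O(1)\}$. Since $\Gamma_x=aw_x/x$, the $k$-th term of $\widetilde v$ is then $\{1+o(1)\}v_k(\bar x)$. For all other $k$, both that term and $v_k(\bar x)$ are $O(\rho_k^2\log^2n)$. \hfill$\square$

\medskip
The next lemma identifies $I(\bm\rho)$ with its empirical counterpart. Given $m_0$, put $x_i=m_0+id$ and $\mathcal B_i=\mathcal B(x_i)$ for the $i\ge0$ with $x_i\le8\bar m$. Let $J_-$ be the indices that precede these blocks, and $J_+$ those that follow them.

\begin{lemma}\label{l:emp}
Let Assumptions \ref{a2} and \ref{a3} hold and $p\in\{n-1,\infty\}$. Let $\bm\rho$ be admissible with $I=I(\bm\rho)\le n/\sqrt\ell$, and put $\bar L=\max(L,I)$ and $r=r(\bm\rho)$. There is a deterministic $m_0\in[\ell\sqrt n,\ell^2\sqrt n]$ such that, on an overwhelming event,
\begin{itemize}
\item[(a)] $\|\bm\mu_{J_-}\|^2+\sum_i|\mathcal B_i|\Phi\{\varsigma(\mathcal B_i)\}=2I+o(\bar L)$ and $\sum_{j\in J_+}\Phi(\mu_j^2)=o(\bar L)$;
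\item[(b)] some $O(r\ell^4)$ disjoint intervals $D$ satisfy $\sum_D|D|\Phi\{\varsigma(D)\}\ge2I-o(\bar L)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:emp}:} Lemma \ref{l:I}(iii) with $V\le2\bar m$ gives
\begin{equation}\label{eq:four}
n\|\bm\rho\|^4\le C(I^2+\bar mI)/n\le C\bar L/\sqrt\ell .
\end{equation}
There are $O(r\ell^4)$ nonzero $\rho_k$ with $k\le4\ell^2\sqrt n$, and each has $w_k\le C\ell^4$. By Lemma \ref{l:I}(iii), their total signal $n\sum\rho_k^2$ is $O(\bar L)$. The range of $m_0$ allows $c\log\ell$ disjoint bands $[m_0/4,4m_0]$, so one band has signal $o(\bar L)$. Fix this $m_0$. Split $\bm s=\bm s_0+\bm s_1+\bm s_2$ according to whether $k$ is below, in or above the band. Let $\mathcal K_0=\{k<m_0/4:\rho_k\ne0\}$ and $A_0=n\sum_{\mathcal K_0}\rho_k^2=O(\bar L)$.

\emph{Step 1: the integral.} On $(-\infty,\bar x_0]$, the part of $v$ with $k>4m_0$ is at most $C\|\bm\rho\|^2$. Its $\Phi$-integral there is therefore at most $Cn\|\bm\rho\|^4=o(\bar L)$. The same bound holds for all of $v$ on $[7\bar m,\infty)$. By (F1), $\int_{-\infty}^{\bar x_0}\Phi(v)\le A_0+o(\bar L)$. Superadditivity and \eqref{eq:log} give the reverse inequality, since $\sum_{\mathcal K_0}\sqrt{A_kw_k}\le C(r\ell^8A_0)^{1/2}=o(\bar L)$.

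For $m_0/2\le x\le9\bar m$,
\begin{equation}\label{eq:slow}
|(\log v)'(x)|\le\max_{k:\rho_k\ne0}\frac2{\{(x-k)^2+w_k^2\}^{1/2}}\le\frac C{w_x}=o(1/d).
\end{equation}
So the remaining integral may be replaced by a Riemann sum, and
\begin{equation}\label{eq:riem}
2I=A_0+\sum_id\,\Phi\{v(\bar x_i)\}+o(\bar L).
\end{equation}

\emph{Step 2: the blocks.} By Lemma \ref{l:cauchy}, (F1) and \eqref{eq:four}, the sum in \eqref{eq:riem} equals $\sum_i|\mathcal B_i|\Phi\{\varsigma(\mathcal B_i)\}+o(\bar L)$. Let $k_1,\ldots,k_r$ be the left ends of the intervals covering the support. By \eqref{eq:slow}, $|(\log v)'(x)|\le C\sum_{q\le r}(1+|x-k_q|)^{-1}$, so $\log v$ has total variation $O(r\log n)$ on this range. Merge consecutive blocks into $O(r\log^2n)$ intervals, on each of which $v(\bar x_i)$ varies by a factor $1+O(1/\log n)$. By the same three facts, merging changes the sum by $o(\bar L)$.

\emph{Step 3: the leading scores.} Put $\eta=\ell^3/\sqrt n$. Let $J\subseteq J_-$ consist of the $j$ with $|\nu_j/\lambda_k-1|\le\eta$ for some $k\in\mathcal K_0$. For such $k$, take $\zeta=\lambda_k(1+\ii\eta)$. By \eqref{eq:h}, $|h|\le C(k+1/\eta)\le Cn\eta/\ell$. Thus $k$ contributes at most $C\eta\im h\le C\ell^5$ indices to $J$, and $|J|\le Cr\ell^9=o(\bar L)$. Also $\lambda_k-\omega=-\ii\eta\lambda_k\{1+O(1/\ell)\}$ by \eqref{eq:id}, so \eqref{eq:entry} gives
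\[
\frac1n\sum_j\frac{(\bm u_j^\top\bm z_k)^2}{1+(\nu_j/\lambda_k-1)^2/\eta^2}=\eta\lambda_k\im R_{kk}=1+O(\log^{-3}n).
\]
Comparing this with $\|\bm z_k\|^2/n$ shows that $\sum_{j\notin J}(\bm u_j^\top\bm z_k)^2\le Cn\log^{-3}n$. By \eqref{eq:proj}, the coordinates of $\bm s_0$ outside $J$ have squared norm $O(A_0/\log n)$.

Next, (F2) gives $\|\bm s_0\|^2=\{1+o(1)\}A_0$ and $\|\bm s_1\|^2=o(\bar L)$. By Lemma \ref{l:res}(b,c), \eqref{eq:proj} and \eqref{eq:four}, the coordinates of $\bm s_2$ in $J_-$ have squared norm at most $Cm_0b\|\bm\rho\|^2\log^2n\le C\ell^3\sqrt{\bar L}=o(\bar L)$. Hence both $\|\bm\mu_J\|^2$ and $\|\bm\mu_{J_-}\|^2$ equal $A_0+o(\bar L)$. This proves the first claim in (a).

The set $J$ is a union of $O(r\ell^4)$ disjoint intervals $D$. Since $\log(1+u)\le\sqrt u$, they satisfy $\sum_D|D|\Phi\{\varsigma(D)\}\ge\|\bm\mu_J\|^2-|J|^{1/2}\|\bm\mu_J\|=A_0-o(\bar L)$. With Step 2 and \eqref{eq:riem}, this proves (b).

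\emph{Step 4: the trailing scores.} For $j\in J_+$, Lemma \ref{l:res}(b) and \eqref{eq:proj} give $\mu_j^2\le C\|\bm\rho\|^2\log^{10}n$. By \eqref{eq:four}, $\sum_{J_+}\Phi(\mu_j^2)\le Cn\|\bm\rho\|^4\log^{20}n=o(\bar L)$. \hfill$\square$

\medskip
The last auxiliary result compares an almost uniformly oriented signal with a Gaussian one.

\begin{lemma}\label{l:block}
Let $\alpha$ be a distribution on the sphere of radius $\sqrt{q\varsigma}$ in $\mathbb R^q$, invariant under $\bm\mu\mapsto-\bm\mu$. Let $\alpha_0$ be the uniform distribution on that sphere, and $\kappa=\KL(\alpha\|\alpha_0)$. Then
\[
\KL\big\{\alpha*N(\bm0,\bm I_q)\,\big\|\,N(\bm0,(1+\varsigma)\bm I_q)\big\}\le C\Phi(\varsigma)(\sqrt q+q^2\kappa).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:block}:} Call the two laws $P$ and $P_*$, and put $P_0=\alpha_0*N(\bm0,\bm I_q)$. The ratio $dP_0/dP_*$ is radial, and the norm has the same law under $P$ and $P_0$. Therefore $\KL(P\|P_*)=\KL(P\|P_0)+\KL(P_0\|P_*)$.

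The first term is at most $\kappa$, which suffices when $q\varsigma\ge1$. If $q\varsigma<1$, the density of $P_0$ is at least $e^{-1/2}$ times the standard normal density. Bounding $\KL$ by the chi-square divergence, and using symmetry and Pinsker's inequality, we get
\[
\KL(P\|P_0)\le e^{1/2}\iint\{\cosh(\bm\mu^\top\bm\mu')-1\}\,d(\alpha-\alpha_0)\,d(\alpha-\alpha_0)\le Cq^2\varsigma^2\kappa .
\]

For the second term, put $u=\varsigma^2/(1+2\varsigma)$ and let $\bm\mu,\bm\mu'$ be independent draws from $\alpha_0$. They satisfy $\mathbb Ee^{\theta\bm\mu^\top\bm\mu'}\le e^{\theta^2q\varsigma^2/2}$. A Gaussian integral gives
\[
\int\frac{dP_0}{dP_*}\,dP_0=(1+u)^{q/2}e^{-qu}\,\mathbb E\exp\Big(\frac{1+\varsigma}{1+2\varsigma}\bm\mu^\top\bm\mu'\Big)\le e^{qu^2/2},
\]
so $\KL(P_0\|P_*)\le q\varsigma^4/2$. Also, $P_*$ is a mixture of laws of the same form as $P_0$, with radius $\sqrt\varsigma\,\chi_q$. Since $\mathbb E(\chi_q-\sqrt q)^2\le2$, at least half of the mixture has radius within $2\sqrt\varsigma$ of $\sqrt{q\varsigma}$. By convexity, $\KL(P_0\|P_*)\le\log2+2\varsigma$. The smaller of the two bounds is at most $C\sqrt q\,\Phi(\varsigma)$. \hfill$\square$

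\section{Proofs of Theorems}

\noindent\textbf{Proof of Theorem \ref{t:up}:}
\emph{Step 1: the factors.} Let $\bm F$ be the $n\times K$ factor matrix, and let $\bm e$ have entries $\{Y_i-\mathbb E(Y_i\mid\bm f_i)\}/\sigma$. Then $\bm e\sim N(\bm0,\bm I_n)$ is independent of $\bm F$ and of the inactive curves. Write $G^{-1}\sum_g\bm M^{(g)}=n^{-1}(\bm F\bar{\bm B}\bm F^\top+\bm E)$. By Assumption \ref{a1}, $\mathbb E\bm E$ is a bounded multiple of $\bm I_n$, and each entry of $\bm E$ has variance $O(1/G)$. As $G\ge n^2$, $\|\bm E\|=O_P(1)$.

The nonzero eigenvalues of $\bm F\bar{\bm B}\bm F^\top/n$ are bounded away from zero with probability tending to one. The Weyl and Davis--Kahan inequalities give $\|\widehat{\bm P}-\bm P_{\bm F}\|=O_P(1/n)$, where $\bm P_{\bm F}$ projects onto the columns of $\bm F$. Moreover, $(\bm I_n-\bm P_{\bm F})\bm y=\sigma(\bm I_n-\bm P_{\bm F})\bm e$ and $\|\bm y\|=O_P(\sigma\sqrt n)$, while $\|\bm P_{\bm F}\bm e\|$ and $\|\bm e\|-\sqrt n$ are $O_P(1)$. Hence $\|\widehat{\bm e}-\bm e\|\le\log n$ with probability tending to one. We work on this event.

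\emph{Step 2: stability.} The function $x\mapsto\Phi(x^2-1)^{1/2}$ is $\sqrt2$-Lipschitz on $[1,\infty)$, because $4\log x\le x^2-x^{-2}$. For each partition, the square root of the expression maximized in \eqref{eq:T} is therefore $1$-Lipschitz in $(\|\bm t_D\|)_{D\in\mathcal P}$. In particular, $\sqrt T$ is $1$-Lipschitz in $\bm t$.

\emph{Step 3: inactive covariates.} For $g\notin S$, the coordinates $\bm\xi$ of $\bm e$ in the basis $(\bm u_j^{(g)})$ are standard Gaussian. By the chi-square Chernoff bound, each term $\frac12|D|\Phi(\cdot)$ of \eqref{eq:T} is stochastically dominated by a standard exponential variable. The terms of one partition are independent, and there are at most $n^{N_0}$ partitions. So $\mathbb P\{T(\bm\xi)>x\}\le(enx)^{N_0}e^{-x}$ for $x\ge N_0$. At $x=\{1+\frac12(\log n)^{-1/2}\}L$, this is $o(1/G)$. Step 2 and a union bound give $\mathbb P(\widehat S\subseteq S)\to1$.

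\emph{Step 4: active covariates.} Since $\sigma^2\|\bm\rho^{(g)}\|^2\le\Var(\int\beta^{(g)}U^{(g)})$, we have $\sum_g\|\bm\rho^{(g)}\|^2\le1$. Each active covariate has $\|\bm\rho^{(g)}\|^2\ge L/n$ by Lemma \ref{l:I}(ii), so $|S|\le n$. It is therefore enough to treat one $g\in S$ on an overwhelming event. Write $I=I(\bm\rho)$ and
\[
\bm e=\bm s+\bm s'+(1-\|\bm\rho^{(g)}\|^2)^{1/2}\bm z_0,\qquad \bm s'=\sum_k(\rho_k^{(g)}-\rho_k)\bm z_k .
\]
Here $\bm z_0$ is standard Gaussian and independent of the $g$-th curves, and $\|\bm s'\|=o(\sqrt I)$ overwhelmingly. Let $\bm\xi$ now denote the coordinates of $\bm z_0$.

First suppose that $I\le n/\sqrt\ell$, so that $\bar L=I$. By \eqref{eq:four}, $\sqrt n\|\bm\rho^{(g)}\|^2=o(\sqrt I)$, and hence $\|\bm t^{(g)}-\bm\mu-\bm\xi\|=o(\sqrt I)$. Complete the intervals of Lemma \ref{l:emp}(b) to a partition. It has $O(L/\ell^6)\le N_0$ members. Given the curves, Gaussian concentration yields
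\[
\|\bm\mu_D+\bm\xi_D\|=(\|\bm\mu_D\|^2+|D|)^{1/2}+O(\log n)
\]
for every member $D$. By Step 2, $T(\bm t^{(g)})^{1/2}\ge\{1-o(1)\}\sqrt I$, so $g$ is selected.

Now suppose that $I>n/\sqrt\ell$. Put $A=n\|\bm\rho\|^2\ge2I$ and $D=\{j:\nu_j\ge\lambda_{\bar m}/4\}$. By Lemma \ref{l:res}(c), $|D|\le C\bar m=o(A)$. Since $\bm M\succeq\lambda_{\bar m}\bm s\bm s^\top/A$, we have $\bm s^\top\bm M^{-1}\bm s\le A/\lambda_{\bar m}$, and so $\sum_{j\notin D}\mu_j^2\le A/4$. As $\|\bm s\|^2=\{1+o(1)\}A$, it follows that $\|\bm t_D^{(g)}\|^2\ge A/2$. Thus $T(\bm t^{(g)})\ge cA$, and $A/L\to\infty$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:low}:}
\emph{Step 1: reduction to one curve.} Put $p=n-1$ and $G'=\lfloor G/2\rfloor$, and fix an orthonormal system in $L^2(\mathcal T)$. For $g>G'$, use this system as the eigenfunctions and let the first $K$ scores equal $\bm f$. This makes the factors pervasive. For $g\le G'$, set $B^{(g)}=0$ and rotate the first $p$ functions by independent Haar orthogonal matrices.

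By \eqref{eq:four}, $\sigma_0^2=1-\|\bm\rho\|^2\to1$. Let $\epsilon\sim N(0,\sigma_0^2)$. Let $\mathbb P_g$ be the law of the data, averaged over the rotations, when $Y=\sum_k\rho_k\xi_k^{(g)}+\epsilon$. Let $\mathbb Q$ be the corresponding law when $Y=\epsilon$. Each $\mathbb P_g$ is a mixture of members of $\mathcal M$. Put $\mathcal A=\{d\mathbb P_1/d\mathbb Q>G^{1-\delta/2}\}$. By symmetry, every selector satisfies
\[
\frac1{G'}\sum_{g\le G'}\mathbb P_g(\widetilde S=\{g\})\le\mathbb P_1(\mathcal A)+\frac{G^{1-\delta/2}}{G'} .
\]
It remains to prove that $\mathbb P_1(\mathcal A)\to0$.

The first $p$ coordinates of the first covariate form the matrix $\bm X=(\bm z_1,\ldots,\bm z_p)\bm\Lambda^{1/2}\bm O^\top$, where $\bm\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$ and $\bm O$ is Haar distributed. Then $\bm X\bm X^\top/n$ is the matrix \eqref{eq:M}. The event $\mathcal A$ depends only on $\bm X$ and $\bm t=(\bm u_j^\top\bm y/\sigma_0)_{j\le p}$. Given $(\bm X,\bm O)$, the law of $\bm t$ is $N(\bm\mu/\sigma_0,\bm I_p)$ under $\mathbb P_1$ and $N(\bm0,\bm I_p)$ under $\mathbb Q$. We use the blocks of Lemma \ref{l:emp}, in which now $\bar L=L$, and omit the index $n$ from $J_+$.

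\emph{Step 2: the posterior of the eigenfunctions.} Let $\bm V$ contain the right singular vectors of $\bm X$. Put $\bm\Omega=\bm V^\top\bm O$ and $q_j=(\bm\Omega\bm\Lambda^{-1}\bm\Omega^\top)_{jj}$. Given $\bm X$, the Haar density of $\bm\Omega$ is proportional to $\exp(-\frac n2\sum_j\nu_jq_j)$, and
\begin{equation}\label{eq:mu}
\mu_j=\sqrt{n\nu_j}\,(\bm\Omega\bm\Lambda^{-1/2}\bm\rho)_j .
\end{equation}
Exchanging rows $i$ and $j$ multiplies the density by $\exp\{\frac n2(\nu_i-\nu_j)(q_i-q_j)\}$. Consequently, $\bar q_j=\mathbb E(q_j\mid\bm X)$ is nondecreasing in $j$.

Call each $\mathcal B_i$, and each singleton in $J_+$, a \emph{cell}. Consider the group that acts orthogonally on the rows of $\bm\Omega$ within each cell and fixes the rows in $J_-$. Let $\mathcal F$ be generated by $\bm X$ and the orbit of $\bm\Omega$. The exponent of the density is additive over cells. Given $\mathcal F$, therefore, $\bm\Omega$ is obtained from a fixed representative by independent orthogonal matrices, one for each cell. The law of each matrix is invariant under a change of sign, and so it is uniform for a singleton.

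Let $\kappa_i$ be the divergence of the law for $\mathcal B_i$ from Haar measure, and let $\bar\nu_i$ be the mean of the $\nu_j$ in $\mathcal B_i$. For a density proportional to $e^{-\mathcal H}$, Jensen's inequality bounds this divergence by the Haar mean of $\mathcal H$ minus its actual mean. The sum $\sum_{j\in\mathcal B_i}q_j$ is constant on orbits, so
\begin{equation}\label{eq:kappa}
\mathbb E(\kappa_i\mid\bm X)\le\frac n2\sum_{j\in\mathcal B_i}(\bar\nu_i-\nu_j)\bar q_j .
\end{equation}

\emph{Step 3: the rotations are almost uniform.} By Theorem 3.2.18 of \citet{muir} with $p=n-1$, the density of $\nu_1>\cdots>\nu_p>0$ is proportional to
\[
\prod_{i<j}(\nu_i-\nu_j)\int\exp\Big(-\frac n2\sum_j\nu_jq_j\Big)d\bm\Omega .
\]
Let $\psi_j$ be smooth functions of the eigenvalues, bounded together with their derivatives and vanishing for $\nu_j$ near zero. Integration by parts gives the Stein--Haff identity \citep{haff}
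\begin{equation}\label{eq:sh}
\frac n2\,\mathbb E\sum_j\psi_j\bar q_j=\mathbb E\Big\{\sum_j\frac{\partial\psi_j}{\partial\nu_j}+\sum_{i<j}\frac{\psi_i-\psi_j}{\nu_i-\nu_j}\Big\}.
\end{equation}

Fix $x\in[m_0,8\bar m]$, write $\Gamma=\Gamma_x$ and $w=w_x$, and measure eigenvalues in units of $x^{-a}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le C/\Gamma$ that equals one for $|y-1|\le3\Gamma$ and zero for $|y-1|\ge4\Gamma$. Take
\[
\psi_j=\psi(\nu_j),\qquad \psi(y)=\chi(y)\sum_i\chi(\nu_i)(\nu_i-y),
\]
so that $\sum_j\psi_j=0$. Let $\mathcal N$ be evaluated at $\zeta=1+\ii\Gamma$. At most $C\mathcal N$ eigenvalues lie within $8\Gamma$ of one. Hence $|\psi|\le C\mathcal N\Gamma$ and $|\psi'|\le C\mathcal N$. The derivatives in \eqref{eq:sh}, and the pairs of such eigenvalues, contribute $O(1+\mathcal N^3)$. For any other $\nu_i$,
\[
\Big|\sum_j\frac{\psi_j}{\nu_j-\nu_i}\Big|=\Big|\sum_j\psi_j\Big(\frac1{\nu_j-\nu_i}-\frac1{1-\nu_i}\Big)\Big|\le\frac{C\mathcal N^2\Gamma^2}{(1-\nu_i)^2},
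\]
where $j$ runs over indices with $\psi_j\ne0$. These bounds sum to $O(\mathcal N^3)$. By \eqref{eq:id} and \eqref{eq:om}, $\mathcal N\le Cw$ overwhelmingly, and $\mathcal N\le n$ always. So the right side of \eqref{eq:sh} is $O(w^3)$.

On the left side,
\[
\sum_j\psi_j\bar q_j=\sum_{i<j}\chi(\nu_i)\chi(\nu_j)(\nu_i-\nu_j)(\bar q_j-\bar q_i),
\]
and every term is nonnegative. Let $\mathcal E$ be the overwhelming event on which the counts in Lemma \ref{l:cauchy} hold; it is determined by $\bm X$. On $\mathcal E$, each of the intervals $1\pm[2\Gamma,3\Gamma]$ contains at least $cw$ eigenvalues. The sum is then at least $cw^2\Gamma\Delta$, where $\Delta$ is the oscillation of $\bar q_j$ over $|\nu_j-1|<2\Gamma$. It follows that $\mathbb E(\Delta1_{\mathcal E})\le Cw/(n\Gamma)\le C\Gamma$.

The blocks with $x\le x_i<x+w$ lie in the range $|\nu_j-1|<2\Gamma$. Each has width $O(d/x)$ and, on $\mathcal E$, at most $2d$ members. By monotonicity, their oscillations of $\bar q_j$ sum to at most $\Delta$. Thus \eqref{eq:kappa} gives
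\begin{equation}\label{eq:group}
\mathbb E\Big(1_{\mathcal E}\sum_{i:\,x\le x_i<x+w_x}\kappa_i\Big)\le\frac{Cnd^2\Gamma_x}x\le Cd^2 .
\end{equation}

Divide all blocks into consecutive groups of this form. By Lemma \ref{l:cauchy} and \eqref{eq:slow}, overwhelmingly $\Phi\{\varsigma(\mathcal B_i)\}\le C\Phi\{v(\bar x)+\|\bm\rho\|^2\log^2n\}$ in the group starting at $x$. These bounds are deterministic. Since $w_x\ge c\ell^2$, \eqref{eq:four} and \eqref{eq:slow} show that their sum over groups is $O(L/\ell^2)$. By \eqref{eq:group},
\begin{equation}\label{eq:cost}
\sum_i\Phi\{\varsigma(\mathcal B_i)\}\kappa_i=O_P(d^2L/\ell^2).
\end{equation}

\emph{Step 4: the likelihood ratio.} Define $\bm\mu^\circ$ from $\bm\mu/\sigma_0$ by replacing $\nu_j$ in \eqref{eq:mu} with $\bar\nu_i$ for $j\in\mathcal B_i$. Then $\|\bm\mu^\circ-\bm\mu/\sigma_0\|\le Cd\|\bm s\|/m_0=o_P(1)$. So using $\bm\mu^\circ$ as the mean of $\bm t$ changes $\mathbb P_1(\mathcal A)$ by $o(1)$. Let $P^\circ$ be the resulting law of $\bm t$ given $\mathcal F$.

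Given $\mathcal F$, the vector $\bm\mu^\circ_{J_-}$ is fixed. The parts of $\bm\mu^\circ$ in the cells $D$ are independent and symmetric, and have fixed mean squares $\varsigma_D=\{1+o(1)\}\varsigma(D)$. For $D=\mathcal B_i$, the divergence from the uniform law on the sphere is at most $\kappa_i$. Let $P^*$ be the product of $N(\bm\mu^\circ_{J_-},\bm I)$ and the laws $N(\bm0,(1+\varsigma_D)\bm I)$ on the cells. Lemmas \ref{l:emp}(a) and \ref{l:block}, with \eqref{eq:cost}, give
\[
\KL(P^\circ\|P^*)\le C\sum_i\Phi\{\varsigma(\mathcal B_i)\}(\sqrt d+d^2\kappa_i)+C\sum_{j\in J_+}\Phi(\mu_j^2)=o_P(L).
\]
Under $P^\circ$, the positive part of $\log(dP^\circ/dP^*)$ has mean at most $\KL(P^\circ\|P^*)+1$. It is therefore $o_P(L)$.

Write $Q=N(\bm0,\bm I_p)$. Then
\[
\log\frac{dP^*}{dQ}=\sum_{j\in J_-}\Big(\mu_j^\circ t_j-\frac{\mu_j^{\circ2}}2\Big)+\frac12\sum_D\Big\{\frac{\varsigma_D\|\bm t_D\|^2}{1+\varsigma_D}-|D|\log(1+\varsigma_D)\Big\}.
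\]
Under $P^\circ$ the terms are independent, and $\|\bm t_D\|^2$ has mean $|D|(1+\varsigma_D)$ and variance $2|D|(1+2\varsigma_D)$. So the sum has mean
\[
\frac12\|\bm\mu^\circ_{J_-}\|^2+\frac12\sum_D|D|\Phi(\varsigma_D)=I(\bm\rho)+o_P(L),
\]
by Lemma \ref{l:emp}(a), and its variance is at most a constant times its mean. By Chebyshev's inequality, $P^\circ(dP^\circ/dQ>G^{1-3\delta/4})\to0$ in probability.

Finally, $\bm X$ has the same law under $\mathbb P_1$ and $\mathbb Q$. Markov's inequality, applied given $\bm X$, yields $Q(\mathcal A)\le G^{-1+\delta/2}$. Hence
\[
P^\circ(\mathcal A)\le P^\circ\big(dP^\circ/dQ>G^{1-3\delta/4}\big)+G^{-\delta/4}\to0
\]
in probability. Taking expectations gives $\mathbb P_1(\mathcal A)\to0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{c:sparse}:} Put $\gamma(u,\Gamma)=\frac n2(\sqrt{u+\Gamma^2}-\Gamma)^2$. This function is convex in $u$, vanishes at $u=0$ and decreases in $\Gamma$. Also $\gamma(\tau^2,\sqrt r\,\Gamma_m)=L$. By Lemma \ref{l:I} and Jensen's inequality,
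\[
I(\bm\rho)\ge\sum_k\gamma(\rho_k^2,\Gamma_m)\ge r\gamma(\|\bm\rho\|^2/r,\Gamma_m)=\gamma(\|\bm\rho\|^2,\sqrt r\,\Gamma_m).
\]
By convexity, the right side is at least $(1+\delta)L$ when $\|\bm\rho\|^2\ge(1+\delta)\tau^2$. Theorem \ref{t:up} gives the first claim.

For the second claim, by Theorem \ref{t:low} it suffices to find an $r$-sparse $\bm\rho$ on the first $m$ scores with $\|\bm\rho\|^2=(1-\delta)\tau^2$ and $I(\bm\rho)\le\{1-\delta+o(1)\}L$. We may argue along subsequences. If $rw_m=o(L)$, then $n\tau^2/2=\{1+o(1)\}L$, and any such $\bm\rho$ works by Lemma \ref{l:I}(ii).

Otherwise $L=O(rw_m)$, so $w_m\to\infty$ and $A=n\|\bm\rho\|^2=O(\sqrt{rw_mL})$. Since $rm=o(n)$, there is an integer $\Delta$ with $w_m=o(\Delta)$ and $r\Delta=o(m)$. Place equal coefficients at $m,m-\Delta,\ldots,m-(r-1)\Delta$. Then
\[
\sum_kI_k=\{1+o(1)\}\gamma(\|\bm\rho\|^2,\sqrt r\,\Gamma_m)\le\{1-\delta+o(1)\}L .
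\]
The convolution formula for Cauchy densities gives $\sum_{k<l}\int v_kv_l\le CA^2w_m/(r\Delta^2)=o(L)$. Lemma \ref{l:I}(ii) completes the proof. \hfill$\square$

\end{document}
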